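\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\def\bE{\mathbb{E}}\def\R{\mathbb{R}}\def\dd{{\rm d}}\def\ep{\varepsilon}
\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}\def\cV{\mathcal{V}}
\def\la{\langle}\def\ra{\rangle}\def\wto{\rightharpoonup}

\title{Inverse optimal control for stochastic Volterra equations with completely monotone kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controlled stochastic Volterra equation in a Hilbert space, we ask what is determined by the optimal cost at the single time $t=0$, as a function of the past. The kernel, the horizon, the linear part and the noise covariance are known, and the last two are diagonal in a common basis. The drift is bounded and Lipschitz, and the Hamiltonian is Lipschitz in the state and $C^{1,1}$ in the gradient variable.

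When the dynamics and the cost of control are known, the pasts supported in any fixed time window determine every admissible terminal cost and running cost of the state, up to terms independent of the state, if and only if the Bernstein measure of the kernel satisfies a M\"untz condition. Under that condition, and for a superlinear terminal cost, they determine the whole Hamiltonian among those with the same behaviour at infinity. The condition is not needed for continuous coefficients which depend on the state only in a ball. The main tool is a dimension-free backward uniqueness theorem.
\end{abstract}

\section{Introduction}
The object of this paper is the following controlled equation of Volterra type in a separable Hilbert space $H$:
\begin{equation}\label{eq:volterra}
\begin{cases}
\frac{\dd}{\dd t}\int_{-\infty}^t a(t-s)u(s)\,\dd s=Au(t)+f(t,u(t))\\
\qquad\qquad\qquad+\,g\,[\,r(t,u(t),\gamma(t))+\dot W(t)\,], & t\in[0,T],\\
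u(t)=u_0(t), & t\le0.
\end{cases}
\end{equation}
Here $W$ is a cylindrical Wiener process in a Hilbert space $\Xi$ and $\gamma$ is the control. The kernel $a(t)=\int_{[0,\infty)}e^{-\kappa t}\nu(\dd\kappa)$ is completely monotone and singular at the origin. We write $v(u_0)$ for the infimum of
\[
\bE\int_0^T l(t,u(t),\gamma(t))\,\dd t+\bE\,\phi(u(T)).
\]
Confortola and Mastrogiacomo \cite{CM}, using the method of Fuhrman and Tessitore \cite{FT}, identify $v$ with the initial value of the solution of a Hamilton--Jacobi--Bellman (HJB) equation and derive an optimal feedback. That equation has final datum $\phi$, and it involves $f,r,l$ only through
\begin{equation}\label{eq:ham}
\begin{gathered}
\cH(t,u,p)=\la p,f(t,u)\ra+\psi(t,u,g^*p),\\
\psi(t,u,z)=\inf_\gamma\{l(t,u,\gamma)+\la z,r(t,u,\gamma)\ra\}.
\end{gathered}
\end{equation}

We study the opposite question: \emph{does the function $u_0\mapsto v(u_0)$ determine the control problem?} Without memory it does not. Take $\dot u=\gamma+\dot W$ in $\R$, with $|\gamma|\le1$ and $l=\ell(t,u)-\sqrt{1-\gamma^2}$. Every $V\in C_c^\infty((0,T]\times\R)$ is the value function for $\phi=V(T,\cdot)$ and $\ell=\sqrt{1+V_u^2}-V_t-V_{uu}/2$, and all these functions vanish at $t=0$.

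With memory, the answer depends on the condition
\begin{equation}\tag{M}\label{M}
\sum_{\kappa\in{\rm supp}\,\nu}\frac1{1+\kappa}=\infty .
\end{equation}
It holds whenever the support is uncountable, as for $a(t)=t^{-\alpha}$, $1/2<\alpha<1$. It fails for $a(t)=\sum_n n^{2\alpha-1}e^{-n^2t}$, whose singularity has the same order.

We regard $a,A,g,T$ as known, and we observe $v$ only on smooth pasts supported in one interval, however short and remote. Under the hypotheses of Section \ref{sec:hyp} we prove the following, always up to additive terms depending only on time.
\begin{enumerate}
\item Let the dynamics and the cost of control be known. Under \eqref{M}, $v$ determines $\phi$ and the running cost of the state at almost every time (Theorem \ref{thm:main}). If \eqref{M} fails, so does this statement (Proposition \ref{prop:sharp}).
\item Under \eqref{M}, if $\phi$ is superlinear, $v$ determines $\phi$ and the entire function $\cH$, among problems that match at infinity (Theorem \ref{thm:main}). Thus one solution of the HJB equation, at one time, determines the equation.
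\item If the coefficients are continuous, and outside a ball $f$ vanishes and $\psi$ is known and independent of $u$, these uniqueness statements hold without \eqref{M} (Theorem \ref{thm:all}).
\item Under \eqref{M}, with known differentiable dynamics and cost of control and with nondegenerate noise, the gradient entering the feedback at $t=0$ determines $\phi$ and bounded differentiable perturbations of the running cost of the state which vanish at infinity (Theorem \ref{thm:feedback}).
\end{enumerate}
Our hypotheses are narrower than those of \cite{CM}, except on the growth of $\phi$. We take $A$ and $gg^*$ diagonal in one basis and $f$ bounded. We take $\psi$ of class $C^{1,1}$ in $z$ and Lipschitz in $u$; a quadratic running cost is treated separately in Proposition \ref{prop:quad}. The pasts have arbitrary amplitude, and we prove no stability estimate.

The difficulty is that the optimal dynamics depends on the unknown costs. Under \eqref{M}, the past can shift the state by an almost arbitrary curve. Rapidly oscillating curves average the coefficients, and an average which is asymptotically translation invariant leaves a Markov problem in $H$. We then restore a small fraction of the true coefficients and linearize. The Markov problem and the linearization are both inverted by a backward uniqueness theorem (Theorem \ref{thm:bu}).

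Recent work on the direct problem includes that of Bolli and de Feo \cite{BdF} and Fontana \cite{Fo}. Inverse optimal control goes back to Kalman \cite{Ka}. In Markov models even the whole optimal policy need not determine the cost; see Cao, Cohen and Szpruch \cite{CCS} and Nakano \cite{Na}. Density of the trajectories generated by the past was proved for the Caputo derivative by Bucur \cite{Bu}, following Dipierro, Savin and Valdinoci \cite{DSV}. The use of such density in nonlocal inverse problems is due to Ghosh, Salo and Uhlmann \cite{GSU}; see \cite{LLR,Li} for evolution equations. There one observes a Dirichlet-to-Neumann map, whereas here one observes the minimum of a stochastic control problem. We know of no earlier identification result for \eqref{eq:volterra} from its value function.

Backward uniqueness for parabolic equations is classical \cite{LM}. We use the Dirichlet quotient argument of Bardos and Tartar \cite{BT} with a Gaussian weight, as in Poon \cite{Po} (see also \cite{SW}). The version needed here has infinitely many variables and a singular, time-dependent covariance.

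Section \ref{sec:hyp} lists the assumptions, and Section \ref{sec:anal} describes the curves generated by the past. Sections \ref{sec:fbs}, \ref{sec:bu} and \ref{sec:flat} treat averaging, backward uniqueness and the averaged problem. The identification theorems are in Sections \ref{sec:id}--\ref{sec:fb}.

\section{Notations and main assumptions}\label{sec:hyp}
Hilbert spaces are real and separable. A hat denotes the Laplace transform, and $*$ denotes convolution on $(0,t)$. The filtration $(\cF_t)$ is the augmented one of $W$. For a bounded predictable $b$ we put
\[
\cE(b)=\exp\Big(\int_0^T\la b,\dd W\ra-\frac12\int_0^T|b|^2\dd t\Big).
\]
If the $b_n$ are uniformly bounded and tend to $b$ in measure, then $\cE(b_n)\to\cE(b)$ in every $L^q(\Omega)$, $q<\infty$. We fix a nonempty open interval $I$ with compact closure in $(-\infty,0)$.

\begin{hypothesis}\label{hp:lin}
\begin{enumerate}
\item The kernel $a$ is completely monotone and locally integrable, with $a(0+)=\infty$. For some $\beta\in(1/2,1)$ we have $\int_1^\infty z^{\beta-2}\hat a(z)^{-1}\dd z<\infty$; this is the condition $\alpha(a)>1/2$ of \cite{CM}.
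\item $A$ is self-adjoint and $g\in L(\Xi,H)$. There is an orthonormal basis $(e_k)$ of $H$ with $Ae_k=-\lambda_ke_k$ and $gg^*e_k=q_ke_k$, where $\lambda_k,q_k\ge0$ and $\sum q_k<\infty$. If $\dim H=\infty$, then $\lambda_k\to\infty$.
\end{enumerate}
\end{hypothesis}

\begin{hypothesis}\label{hp:data}
The functions $f:[0,T]\times H\to H$ and $\psi:[0,T]\times H\times\Xi\to\R$ are Borel, and for a constant $L$:
\begin{enumerate}
\item $|f|\le L$, and $f$ is $L$-Lipschitz in $u$;
\item $\psi(\cdot,0,0)\in L^2(0,T)$, and $|\psi(t,u,z)-\psi(t,u',z)|\le L(1+|z|)|u-u'|$;
\item $\nabla_z\psi$ exists, is bounded by $L$ and is $L$-Lipschitz in $z$.
\end{enumerate}
Moreover $\phi\in C^1(H)$, and $\nabla\phi$ has polynomial growth.
\end{hypothesis}

Both hypotheses are in force unless we say otherwise. We denote by $\cD$ the convex set of pairs $D=(f,\psi)$ satisfying 1--3. As an example, let $\gamma$ range over the unit ball of $\Xi$, with $r=r_0(t,u)+\gamma$ and $l=\ell(t,u)-\sqrt{1-|\gamma|^2}$, where $r_0$ is bounded and $r_0,\ell$ are Lipschitz. Then
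\begin{equation}\label{eq:ex}
\psi=\ell+\la z,r_0\ra-\sqrt{1+|z|^2},\qquad\text{with minimizer }\gamma=-z/\sqrt{1+|z|^2}.
\end{equation}

When two problems $(f_i,\psi_i,\phi_i)$, $i=1,2$, are compared, $\delta$ denotes the difference; for instance $\delta f=f_1-f_2$.

\begin{defn}
Two problems are \emph{equivalent} if $\delta\phi$ is constant and, for a.e.\ $t$, $\delta\cH(t,\cdot,\cdot)$ is constant on $H\times H$.
\end{defn}

If $\delta\psi$ does not depend on $z$, the second requirement says that, for a.e.\ $t$, $\delta f(t,\cdot)=0$ and $\delta\psi(t,\cdot)$ is constant.

\section{The analytical setting}\label{sec:anal}
\begin{lem}\label{lem:S}
There are positive completely monotone functions $s_k$ with $(a+\lambda_k)*s_k=1$. Uniformly in $k$,
\begin{equation}\label{eq:sk}
s_k(t)\le Ct^{\beta-1},\qquad |s_k'(t)|\le Ct^{\beta-2},\qquad \lambda_k\,t\,s_k(t)\le e,\qquad 0<t\le T.
\end{equation}
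\end{lem}
\begin{proof}
The function $z\hat a(z)+\lambda_k=\lambda_k+\int z(z+\kappa)^{-1}\nu(\dd\kappa)$ is a complete Bernstein function tending to infinity. Its reciprocal is therefore a Stieltjes function vanishing at infinity \cite[Theorem 7.3]{SSV}, hence the Laplace transform of a completely monotone $s_k\ne0$.

Since $1/(z\hat a(z))$ is nonincreasing, Hypothesis \ref{hp:lin} bounds it by $Cz^{-\beta}$ for $z\ge1/T$. Monotonicity of $s_k$ gives $ts_k(t)\le e\hat s_k(1/t)$, and convexity gives $t|s_k'(t)|\le2s_k(t/2)$. These imply \eqref{eq:sk}.
\end{proof}

Set $S(t)e_k=s_k(t)e_k$. Each $S(t)$ is injective with dense range. By \eqref{eq:sk}, the process $W_S(t)=\int_0^tS(t-s)g\,\dd W(s)$ has continuous paths, and its supremum has all moments. The map $h\mapsto S*h$ is compact from $L^2(0,T;H)$ to $C([0,T];H)$: this holds in each coordinate by the Arzel\`a--Ascoli theorem, and $\|s_k\|_{L^2(0,T)}\to0$ if $\dim H=\infty$.

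For $u_0\in C_c^\infty(I;H)$, the uncontrolled equation ($r=0$) becomes
\[
u=\xi_{u_0}+S*f(\cdot,u)+W_S,
\]
where
\[
\xi_{u_0}=S*F_{u_0},\qquad F_{u_0}(t)=-\int_Ia'(t-s)u_0(s)\,\dd s .
\]
Let $\cC=L^2(0,T;H)\times H$, and let $\cK$ be the closure in $\cC$ of the space of all pairs $(\xi_{u_0},\xi_{u_0}(T))$.

\begin{prop}\label{prop:runge}
If \eqref{M} holds, then $\cK=\cC$. If \eqref{M} fails, then:
\begin{enumerate}
\item there is a nonzero $\eta\in L^\infty(0,T)$ such that $(\eta e_1,0)\perp\cK$;
\item for every $k$ there are infinitely many $\sigma>0$ with $(e^{-\sigma\cdot}e_k,e^{-\sigma T}e_k)\in\cK$.
\end{enumerate}
\end{prop}
\begin{proof}
For $(\eta,\eta_T)\in\cC$ put
\[
h(t)=\int_t^TS(s-t)\eta(s)\,\dd s+S(T-t)\eta_T,\qquad 0<t<T,
\]
and extend $h$ by zero. The scalar product of $(\eta,\eta_T)$ with $(S*F,S*F(T))$ is $\int_0^T\la h,F\ra\dd t$. Hence $(\eta,\eta_T)\perp\cK$ if and only if $\int\kappa e^{\kappa s}\hat h(\kappa)\nu(\dd\kappa)=0$ for $s\in I$. By analyticity in $s<0$ and uniqueness of Laplace transforms, this is equivalent to
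\begin{equation}\label{eq:orth}
\hat h=0\quad\text{on }{\rm supp}\,\nu\setminus\{0\}.
\end{equation}

The coordinates of $\hat h$ are bounded and holomorphic in ${\rm Re}\,z>-1$. Under \eqref{M} the zeros in \eqref{eq:orth} violate the Blaschke condition, so $h=0$. Reverse time and convolve the $k$-th coordinate with $a+\lambda_k$. This gives $\eta_T+\int_t^T\eta\,\dd s=0$ for all $t$, so $\cK^\perp=\{0\}$.

If \eqref{M} fails, the support is a sequence $\kappa_n\uparrow\infty$ with $\sum(1+\kappa_n)^{-1}<\infty$. By the M\"untz theorem for arbitrary intervals \cite{LK}, the functions $e^{-\kappa_nt}$ are incomplete in $L^2(T/3,2T/3)$. Mollifying an orthogonal function, we obtain $0\ne h\in C_c^\infty(0,T)$ with $\hat h(\kappa_n)=0$ for all $n$. The function
\[
\eta(t)=-\int_t^T(a(s-t)+\lambda_1)h'(s)\,\dd s
\]
satisfies $\int_t^Ts_1(s-t)\eta(s)\,\dd s=h(t)$. This proves 1.

Between two consecutive positive atoms, $\int\sigma(\kappa-\sigma)^{-1}\nu(\dd\kappa)$ runs from $-\infty$ to $+\infty$. Choose a $\sigma$ at which it equals $\lambda_k$, and put
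\[
F(t)=\int\frac{\kappa}{\kappa-\sigma}\,e^{-\kappa t}\nu(\dd\kappa).
\]
Then $|F|\le Ca$ and $(z+\sigma)\hat F(z)=z\hat a(z)+\lambda_k$, so $s_k*F=e^{-\sigma\cdot}$. Every $h$ associated with an element of $\cK^\perp$ is integrable and is bounded near $0$. By Fubini's theorem and \eqref{eq:orth}, $\int_0^T\la h,Fe_k\ra\dd t=0$. This proves 2.
\end{proof}

\section{The forward-backward system}\label{sec:fbs}
For $D=(f,\psi)\in\cD$ and $y\in H$ consider
\begin{equation}\label{eq:fbs}
\begin{aligned}
w&=S*f(\cdot,w)+W_S,\\
Y(t)&=\phi(y+w(T))+\int_t^T\psi(s,w(s),Z(s))\,\dd s-\int_t^T\la Z,\dd W\ra .
\end{aligned}
\end{equation}
The first equation is solved pathwise, and $|w-W_S|\le C$. The second is a Lipschitz backward stochastic differential equation (BSDE). We put $\cV(D,\phi,y)=Y(0)$.

For $\xi\in L^2(0,T;H)$, let $D^\xi\in\cD$ be obtained from $D$ by replacing $u$ with $u+\xi(t)$. The BSDE representation of the optimal cost in the weak formulation \cite{FT,CM,Fo} reads
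\begin{equation}\label{eq:v}
v(u_0)=\cV(D^{\xi_{u_0}},\phi,\xi_{u_0}(T)).
\end{equation}
We use nothing else about $v$, and take \eqref{eq:v} as its definition for a general $\psi$.

\begin{lem}\label{lem:comp}
For $i=1,2$, let $(Y_i,Z_i)$ solve the BSDE with final value $\Phi_i\in L^2(\Omega)$ and random generator $\chi_i(t,z)$. Assume that $\chi_i$ is $C^1$ and $L$-Lipschitz in $z$, with $\int_0^T|\chi_i(t,0)|\dd t\in L^2(\Omega)$. Put
\[
R=\delta\Phi+\int_0^T\delta\chi(t,Z_2)\,\dd t,\qquad b=\int_0^1\nabla_z\chi_1(t,Z_2+\theta\,\delta Z)\,\dd\theta .
\]
Then $\delta Y(0)=\bE[\cE(b)R]$ and $|\delta Y(0)|+\|\delta Z\|_{L^2(\Omega\times(0,T))}\le C_{L,T}\|R\|_{L^2(\Omega)}$.
\end{lem}
\begin{proof}
Subtraction gives $R=\delta Y(0)+\int_0^T\la\delta Z,\dd W-b\,\dd t\ra$, with $|b|\le L$. Apply Girsanov's theorem and the usual estimate for linear BSDEs.
\end{proof}

We write $D_n\wto D$ in $\cD$ if, for all $u$ and $z$, $f_n(\cdot,u)\to f(\cdot,u)$ and $\psi_n(\cdot,u,z)\to\psi(\cdot,u,z)$ weakly in $L^2$. Approximation by step functions and the uniform Lipschitz bounds then give, for square integrable curves $\xi$ and $\zeta$,
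\begin{equation}\label{eq:step}
D_n^\xi\wto D^\xi,\qquad\int_0^T\psi_n(t,\xi,\zeta)\,\dd t\to\int_0^T\psi(t,\xi,\zeta)\,\dd t .
\end{equation}
Also, $\xi_n\to\xi$ in $L^2$ implies $D^{\xi_n}\wto D^\xi$. The first part of the next lemma is a stability statement in the spirit of Hu and Peng \cite{HP}. The second is the chattering construction of relaxed control theory.

\begin{lem}\label{lem:stab}
\begin{enumerate}
\item If $D_n\wto D$ and $y_n\to y$, then $\cV(D_n,\phi,y_n)\to\cV(D,\phi,y)$. Moreover $w_n\to w$ uniformly, a.s., and $Z_n\to Z$ in $L^2(\Omega\times(0,T))$.
\item Let $\theta_j(t)\ge0$ be finitely many measurable functions with sum $1$, and let $\xi_j\in L^2(0,T;H)$. There are curves $\xi^n$ such that $D^{\xi^n}\wto\sum_j\theta_jD^{\xi_j}$ for every $D\in\cD$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:step} and compactness, $S*[f_n(\cdot,w)-f(\cdot,w)]\to0$ uniformly, a.s. Gronwall's lemma gives the same for $w_n-w$, which is bounded by a constant. By \eqref{eq:step} and the Lipschitz bound in $u$,
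\[
\int_0^T[\psi_n(t,w_n,Z)-\psi(t,w,Z)]\,\dd t\to0\quad\text{a.s.}
\]
This integral is dominated by $C(1+\sup|W_S|+\int|Z|\dd t)$. The final values converge in $L^2(\Omega)$ as well, so Lemma \ref{lem:comp} proves 1.

For 2, cut $[0,T]$ into $n$ equal intervals. Cut each such interval $J$ into pieces of lengths $\int_J\theta_j\dd t$, and let $\xi^n=\xi_j$ on the $j$-th pieces. The indicator of the union of the $j$-th pieces tends to $\theta_j$ weakly$^*$ in $L^\infty$.
\end{proof}

We now average two problems at once, under the following normalization.

\begin{hypothesis}[Matching at infinity]\label{hp:match}
There is a sequence $(c_j)$ in $H$ such that, for a.e.\ $t$ and all $u,z$,
\[
\delta f(t,u+c_j)\to0,\qquad\delta\psi(t,u+c_j,z)-\delta\psi(t,u+c_j,0)\to0 .
\]
\end{hypothesis}

This is automatic when only the costs of the state differ. Some such condition is needed: if $f$ and $\psi$ do not depend on $u$, adding a constant to $f$ can be compensated by translating $\phi$.

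\begin{prop}\label{prop:av}
Assume Hypothesis \ref{hp:match}. There are finitely supported probability measures $m_n$ on $H$ such that, with $k_{i,n}(t)=\int\psi_i(t,c,0)\,m_n(\dd c)$,
\[
D_{i,n}:=\int D_i^c\,m_n(\dd c)-(0,k_{i,n})\ \wto\ \bar D_i=\big(\bar f(t),\ \la\eta_i(t),u\ra+\bar\psi(t,z)\big)\in\cD .
\]
Here $\bar f$ and $\bar\psi$ do not depend on $i$. If $\delta\psi(\cdot,\cdot,0)$ is bounded, then also $\eta_1=\eta_2$.
\end{prop}
\begin{proof}
Let $\Gamma\subset H$ and $\Gamma'\subset\Xi$ be countable dense subgroups. Since $\Gamma$ is abelian, it has a F\o lner sequence. Thus there are finitely supported probability measures $m_n$ with $\|m_n(\cdot+u)-m_n\|_{TV}\to0$ for each $u\in\Gamma$. This property survives translation of each $m_n$.

Write $D_{i,n}=(f_{i,n},\psi_{i,n})$, so that $\psi_{i,n}(t,0,0)=0$. Translate $m_n$ by $c_{j(n)}$, with $j(n)$ large. By Hypothesis \ref{hp:match} and dominated convergence, we can arrange that $(f_{1,n}-f_{2,n})(\cdot,0)$ and $(\psi_{1,n}-\psi_{2,n})(\cdot,0,z)$, for $z\in\Gamma'$, tend to zero in $L^2$.

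Each of the quantities
\[
f_{i,n}(t,u),\qquad\psi_{i,n}(t,u,z)-\psi_{i,n}(t,u,0),\qquad\psi_{i,n}(t,u+u',0)-\psi_{i,n}(t,u,0)
\]
is the $m_n$-average of a function of $u+c$. These functions are bounded by $L$, $L|z|$ and $L|u'|$ respectively. For $u\in\Gamma$, each quantity therefore differs from its value at $u=0$ by $o(1)$, uniformly in $t$.

Along a diagonal subsequence, $f_{i,n}(\cdot,u)$ and $\psi_{i,n}(\cdot,u,z)$ converge weakly for all $(u,z)\in\Gamma\times\Gamma'$. By the above, the limits have the form $\bar f(t)$ and $\eta_i(t,u)+\bar\psi(t,z)$, with $\eta_i$ additive in $u$. Weak limits preserve the Lipschitz bounds and the inequality
\[
|\psi(z+z')+\psi(z-z')-2\psi(z)|\le L|z'|^2 .
\]
For a continuous function on a Hilbert space, this inequality is equivalent to having an $L$-Lipschitz gradient. So, for a.e.\ $t$, the limits extend by continuity and have the stated form. The convergence extends to all $(u,z)$ by the Lipschitz bounds.

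In the last case, the linear functional $\eta_1(t)-\eta_2(t)$ takes bounded values on $H$, hence vanishes.
\end{proof}

\section{Backward uniqueness}\label{sec:bu}
In this section the filtration is arbitrary and all processes are adapted.

\begin{thm}\label{thm:bu}
Let $M=(M^k)$ be an at most countable family of independent centred Gaussian processes on $[0,\tau]$ with values in $\R^d$. Let their increments be independent of their past, and let $M^k(t)$ have covariance $\Sigma_k(t)=\Sigma_k(0)+\int_0^tQ_k\,\dd s$. Assume that $\Sigma_k(0)$ is invertible, that $Q_k\in C^1([0,\tau))$, and that for one function $0\le m\in L^1(0,\tau)$
\begin{equation}\label{eq:Q}
0\le Q_k\le m\,\Sigma_k(0),\qquad Q_k'\ge-m\,Q_k\qquad\text{for all }k.
\end{equation}
Let $\dd U=h\,\dd t+\la\zeta,\dd\widetilde W\ra$ be a real It\^o process, where $\widetilde W$ is a cylindrical Wiener process, $\bE\int_0^\tau|\zeta|^2\dd t<\infty$ and $|h|\le L|\zeta|$. Assume that, for each $t$, $U(t)$ is a.s.\ a measurable function of $M(t)$. If $U(0)$ is deterministic, then $U(\tau)=U(0)$ a.s.
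\end{thm}
\begin{proof}
We may assume $U(0)=0$. Put $P(t)=\bE U(t)^2$.

\emph{First step: the chaos coefficients.} Fix $j$. Let $\Sigma$ and $Q$ be the block diagonal matrices formed by the first $j$ blocks, and put $X(t)=\Sigma(t)^{-1}(M^k(t))_{k\le j}$. For $t<t'$, the vector $X(t)-X(t')$ is uncorrelated with $M(t')$, hence independent of it. The Wick tensor powers therefore satisfy
\[
\bE[\,{:}X(t)^{\otimes n}{:}\mid M(t')]={:}X(t')^{\otimes n}{:}\,.
\]
Since $U(t')$ is a function of $M(t')$, the tensor $\gamma_n(t)=\bE[U(t)\,{:}X(t)^{\otimes n}{:}]$ obeys
\[
\gamma_n(t')-\gamma_n(t)=\bE[(U(t')-U(t))\,{:}X(t)^{\otimes n}{:}]=\int_t^{t'}\bE[h(s)\,{:}X(t)^{\otimes n}{:}]\,\dd s .
\]
So $\gamma_n$ is absolutely continuous, with $\gamma_n'=\bE[h\,{:}X^{\otimes n}{:}]$.

Let $\Theta'=\frac12\Theta\Sigma^{-1}Q$ with $\Theta(0)=\Sigma(0)^{1/2}$. Then $\Theta^*\Theta=\Sigma$, because both sides solve the same linear equation. Hence $\Theta X$ is a standard Gaussian vector. Put $\widetilde Q=(\Theta^*)^{-1}Q\Theta^{-1}$. By \eqref{eq:Q},
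\[
\Theta'=\tfrac12\widetilde Q\Theta,\qquad0\le\widetilde Q\le m,\qquad
\widetilde Q'=(\Theta^*)^{-1}Q'\Theta^{-1}-\widetilde Q^2\ge-2m\widetilde Q .
\]

Consider the finite-dimensional vector $c=(\Theta^{\otimes n}\gamma_n/\sqrt{n!})_{0\le n\le j}$. It represents isometrically the projection $\Pi_jU(t)$ of $U(t)$ on the polynomials of degree at most $j$ in $X(t)$. Let $\varphi$ represent $\Pi_jh(t)$ in the same way. Then
\begin{equation}\label{eq:ode}
c'=\Lambda c+\varphi,\qquad\Lambda=\Lambda^*\ge0,\qquad\Lambda'\ge-2m\Lambda .
\end{equation}
Here $\Lambda$ acts on $n$-tensors as the sum of $\widetilde Q/2$ over the $n$ factors.

\emph{Second step: the energy.} Put $P_j=|c|^2$ and $N_j=\la\Lambda c,c\ra$. Then $P_j\uparrow P$, uniformly on compact subsets of $[0,\tau)$ by Dini's theorem. Since $\widetilde Q$ is block diagonal, $N_j$ also increases with $j$; call its limit $N$. Integrate $P_j'=2N_j+2\bE[h\,\Pi_jU]$ and let $j\to\infty$. Comparison with It\^o's formula for $U^2$ shows that $2N=\bE|\zeta|^2$ a.e. Consequently $N\in L^1(0,\tau)$ and
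\begin{equation}\label{eq:en}
|\varphi|^2\le2L^2N,\qquad P'\le C(N+P).
\end{equation}

\emph{Third step: the quotient.} By \eqref{eq:ode},
\begin{align*}
N_j'&\ge-2mN_j+2|\Lambda c+\tfrac12\varphi|^2-\tfrac12|\varphi|^2,\\
N_jP_j'&=2\la\Lambda c+\tfrac12\varphi,c\ra^2-\tfrac12\la\varphi,c\ra^2 .
\end{align*}
Where $P_j>0$, the Cauchy--Schwarz inequality and \eqref{eq:en} give
\[
(N_j/P_j)'\ge-2mN_j/P_j-L^2N/P_j .
\]
Suppose $P\not\equiv0$. Choose $t_0<t_1<\tau$ with $P(t_0)=0$, $P>0$ on $(t_0,t_1]$ and $N(t_1)<\infty$. Put $\mu(t)=\exp(2\int_0^tm\,\dd s)$. Multiply the last inequality by $\mu$, integrate, and let $j\to\infty$:
\[
\frac{\mu N}P(t)\le\frac{\mu N}P(t_1)+L^2\int_t^{t_1}\frac{\mu N}P\,\dd s,\qquad t_0<t\le t_1 .
\]
By Gronwall's lemma, $N/P$ is bounded on $(t_0,t_1]$. Then \eqref{eq:en} gives $P'\le CP$ on this interval, which contradicts $P(t_0)=0<P(t_1)$.
\end{proof}

\section{The averaged problem}\label{sec:flat}
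Fix a pair $\bar D=(\bar f(t),\la\eta(t),u\ra+\bar\psi(t,z))\in\cD$. Its forward process is $\bar w=S*\bar f+W_S$, and
\begin{equation}\label{eq:shift}
\cV(\bar D^\xi,\phi,y)=\cV(\bar D,\phi,y)+\int_0^T\la\eta,\xi\ra\,\dd t .
\end{equation}
We set
\begin{gather*}
G(t)=S(T-t)g,\qquad M^y(t)=y+\int_0^tG\,\dd W,\qquad\tilde y=y-(S*\bar f)(T),\\
\bar p(t)=\int_t^TS(s-t)\eta(s)\,\dd s,\qquad\chi(t,z)=\bar\psi(t,z+g^*\bar p(t)).
\end{gather*}
Let $V(t,y)$ be the initial value of the BSDE on $[t,T]$ with generator $\chi$ and final value $\phi(y+\int_t^TG\,\dd W)$.

\begin{lem}\label{lem:flat}
We have $V(t,\cdot)\in C^1(H)$, and $\nabla V$ has polynomial growth, uniformly in $t$. Put
\[
p(t,y)=\bar p(t)+S(T-t)\nabla V(t,y),\qquad b^y(t)=\nabla_z\bar\psi(t,g^*p(t,M^y(t))).
\]
Then $\cV(\bar D,\phi,\tilde y)=V(0,y)+\int_0^T\la\eta,S*\bar f\ra\dd t$, and the corresponding process $Z$ is $\bar Z(t)=g^*p(t,M^y(t))$. Under the probability with density $\cE(b^y)$, the process $\nabla V(t,M^y(t))$ is a martingale with final value $\nabla\phi(M^y(T))$.
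\end{lem}
\begin{proof}
Let $(\widetilde Y,\widetilde Z)$ be the solution defining $V(0,y)$. The stochastic Fubini theorem gives $\int_0^T\la\eta,W_S\ra\dd t=\int_0^T\la g^*\bar p,\dd W\ra$. This yields the formula for $\cV$, together with $\bar Z=g^*\bar p+\widetilde Z$.

Lemma \ref{lem:comp}, applied to nearby values of $y$, shows that
\[
\nabla V(0,y)=\bE[\cE(\nabla_z\chi(\cdot,\widetilde Z))\,\nabla\phi(M^y(T))]
\]
and that this is continuous in $y$. The same holds from any initial time. The Markov property now gives $\widetilde Y(t)=V(t,M^y(t))$ and the martingale assertion, with $\nabla_z\chi(\cdot,\widetilde Z)$ in place of $b^y$.

It remains to identify $\widetilde Z$. For $\gamma\in\Xi$, Gaussian integration by parts gives
\begin{multline*}
\bE[\widetilde Y(t+\ep)\la\gamma,W(t+\ep)-W(t)\ra\mid\cF_t]\\
=\Big\la\bE[\nabla V(t+\ep,M^y(t+\ep))\mid\cF_t],\int_t^{t+\ep}G\gamma\,\dd s\Big\ra .
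\end{multline*}
Divide by $\ep$ and let $\ep\to0$, using the BSDE on the left and the continuity of the martingale on the right. For a.e.\ $t$ we obtain $\widetilde Z(t)=G(t)^*\nabla V(t,M^y(t))$.
\end{proof}

\begin{prop}\label{prop:inj}
\begin{enumerate}
\item Let $V_1,V_2$ correspond to $\phi_1,\phi_2$ and the same $\bar D$. If $\delta V(0,\cdot)$ is constant, then $\delta\phi$ equals that constant.
\item If $\la\nabla V(t,\cdot),h\ra$ is constant for some $t<T$ and $h\in H$, then $\la\nabla\phi,h\ra$ is constant.
\item Let $0<\tau<T$, and let $\Psi:H\times H\to\R$ be continuous with polynomial growth. If
\[
\bE[\cE(b^y)\,\Psi(c+W_S(\tau),M^y(\tau))]
\]
is constant in $(c,y)$, then $\Psi$ equals that constant.
\end{enumerate}
\end{prop}
\begin{proof}
Enlarge the probability space by a copy $W'$ of $W$ and two centred Gaussian vectors $C_0,M_0$ with covariance ${\rm diag}(q_k+2^{-k})$. Take $W,W',C_0,M_0$ independent, with $C_0,M_0$ known at time zero. Put $M(t)=M_0+\int_0^tG\,\dd W$.

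The coordinates of $M$ are independent, with $Q_k(t)=q_ks_k(T-t)^2$. This is nondecreasing in $t$, so \eqref{eq:Q} holds with $m=C(T-t)^{2\beta-2}$. Apply Theorem \ref{thm:bu} to $\delta V(\cdot,M)$ on $[0,T]$, and to $\la\nabla V(\cdot,M),h\ra$ on $[t,T]$. The law of $M(T)$ has full support, so 1 and 2 follow.

In 3 there are two variables driven by the same noise. We remove this degeneracy by adding an independent noise to the first variable, on which the drift does not depend:
\[
C(t)=C_0+\int_0^tS(\tau-s)g\,\dd W+\int_0^t(\tau-s)^{\beta/2-3/4}g\,\dd W' .
\]
Put $b(t)=\nabla_z\bar\psi(t,g^*p(t,M(t)))$, and let $U$ solve the linear BSDE
\[
\dd U=\la\zeta,\dd W-b\,\dd t\ra+\la\zeta',\dd W'\ra,\qquad U(\tau)=\Psi(C(\tau),M(\tau)).
\]
By the Markov property, $U(t)$ is a function of $(C(t),M(t))$. Conditioning on $(C_0,M_0,W')$ shows that $U(0)$ is the given constant. As $(C(\tau),M(\tau))$ has full support, it suffices to check \eqref{eq:Q} for the pairs of $k$-th coordinates of $C$ and $M$.

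Write $\rho=\tau-t$, $\sigma(t)=s_k(\tau-t)$ and $\varsigma(t)=s_k(T-t)$. For $x\in\R^2$,
\[
\la Q_kx,x\ra=q_k\big(B^2+\rho^{\beta-3/2}x_1^2\big),\qquad B=\sigma x_1+\varsigma x_2 .
\]
Since $2\beta-2>\beta-3/2$, \eqref{eq:sk} gives $Q_k\le C\rho^{\beta-3/2}\Sigma_k(0)$. Completely monotone functions are log-convex, so $0\le\varsigma'/\varsigma\le\sigma'/\sigma$. Therefore $B'=(\varsigma'/\varsigma)B+\vartheta x_1$, where $0\le\vartheta\le\sigma'\le C\rho^{\beta-2}$. It follows that
\[
\la Q_k'x,x\ra\ge q_k\big(-2C\rho^{\beta-2}|Bx_1|+\tfrac12\rho^{\beta-5/2}x_1^2\big)\ge-2C^2\rho^{\beta-3/2}q_kB^2 .
\]
Thus \eqref{eq:Q} holds with $m$ a multiple of $(\tau-t)^{\beta-3/2}$. This is integrable because $\beta>1/2$.
\end{proof}

\section{Identification of the Hamilton--Jacobi--Bellman equation}\label{sec:id}
\begin{thm}\label{thm:main}
Assume Hypothesis \ref{hp:lin} and \eqref{M}. Let two problems satisfy Hypotheses \ref{hp:data} and \ref{hp:match}, and suppose that
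\[
v_1(u_0)=v_2(u_0)\qquad\text{for all }u_0\in C_c^\infty(I;H).
\]
Then $\delta\phi$ is constant. Moreover, the problems are equivalent in each of the following cases:
\begin{enumerate}
\item[(a)] $f_1=f_2$, and $\delta\psi$ does not depend on $z$;
\item[(b)] $\delta\psi$ does not depend on $z$, and $\la\nabla\phi_1,h\ra$ is nonconstant for every $h\ne0$;
\item[(c)] $\phi_1(u)/|u|\to+\infty$ as $|u|\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{First step: averaging.} By Proposition \ref{prop:runge} and Lemma \ref{lem:stab}, we have $\cV(D_1^\xi,\phi_1,y)=\cV(D_2^\xi,\phi_2,y)$ for all $(\xi,y)\in\cC$. By the same lemma, this remains true with any mixture $\sum_j\theta_jD_i^{\xi_j}$ in place of $D_i^\xi$.

Take $\bar D_i$ from Proposition \ref{prop:av}, and let $\theta:[0,T]\to[0,1]$ be measurable. We claim that
\begin{equation}\label{eq:key}
\cV((1-\theta)\bar D_1^\xi+\theta D_1^c,\phi_1,y)-\cV((1-\theta)\bar D_2^\xi+\theta D_2^c,\phi_2,y)
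\end{equation}
does not depend on $(\xi,y)\in\cC$ or $c\in H$. Indeed, with $D_{i,n}$ in place of $\bar D_i$ it equals $\int_0^T(1-\theta)(k_{2,n}-k_{1,n})\dd t$. Lemma \ref{lem:stab} allows us to pass to the limit.

\emph{Second step: the terminal cost.} Take $\theta=0$. Varying $\xi$ and using \eqref{eq:shift}, we get $\eta_1=\eta_2$. So $\bar D_1=\bar D_2=:\bar D$. Varying $y$ and using Proposition \ref{prop:inj}(1), we see that $\delta\phi$ is constant. Subtracting this constant preserves the property of \eqref{eq:key}, so we assume $\phi_1=\phi_2=\phi$. We use the notation of Section \ref{sec:flat}.

\emph{Third step: linearization.} In \eqref{eq:key} take $\xi=0$, the point $\tilde y$, and $\theta=\ep\mathbf 1_{[0,\tau]}$. Denote the solutions of \eqref{eq:fbs} by $w_i^\ep$ and $Z_i^\ep$. Then $|w_i^\ep-\bar w|\le C\ep$, and $Z_i^\ep\to\bar Z$ in $L^2$ by Lemma \ref{lem:stab}. Uniformly on $\Omega\times[0,T]$,
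\begin{align*}
\ep^{-1}(w_1^\ep-w_2^\ep)&=S*\big(\mathbf 1_{[0,\tau]}[f_1(\cdot,c+w_1^\ep)-f_2(\cdot,c+w_2^\ep)]\big)\\
&\to d:=S*\big(\mathbf 1_{[0,\tau]}\,\delta f(\cdot,c+\bar w)\big).
\end{align*}
By Lemma \ref{lem:comp}, \eqref{eq:key} equals $\bE[\cE(b^\ep)R^\ep]$. Here $b^\ep\to b^y$ in $L^2$, because $\nabla_z\bar\psi$ is Lipschitz. In $L^2(\Omega)$,
\[
\frac{R^\ep}\ep\to\la\nabla\phi(M^y(T)),d(T)\ra+\int_0^T\la\eta,d\ra\,\dd t+\int_0^\tau\delta\psi(t,c+\bar w,\bar Z)\,\dd t .
\]
Insert the definition of $d$, and use Fubini's theorem and the martingale property in Lemma \ref{lem:flat}. We find that \eqref{eq:key}, divided by $\ep$, tends to
\[
\int_0^\tau\bE\big[\cE(b^y)\,\delta\cH\big(t,c+\bar w(t),p(t,M^y(t))\big)\big]\,\dd t .
\]
For every $\tau$, this does not depend on $(c,y)$. The integrand is continuous in $(c,y)$ and $H$ is separable, so for a.e.\ $t$ the integrand is a constant $k(t)$. Proposition \ref{prop:inj}(3) gives, for a.e.\ $t$,
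\begin{equation}\label{eq:range}
\delta\cH(t,u,p(t,y))=k(t)\qquad\text{for all }u,y\in H .
\end{equation}

\emph{Fourth step: conclusion.} In case (a), $\delta\cH$ does not depend on $p$, and \eqref{eq:range} is the assertion.

In case (b), \eqref{eq:range} shows that $\la\nabla V(t,\cdot),h\ra$ is constant for $h=S(T-t)\delta f(t,u)$. Proposition \ref{prop:inj}(2) forces $h=0$. Hence $\delta f(t,u)=0$, and we conclude as in (a).

In case (c), compare the BSDE defining $V(t,y)$ with the zero BSDE. Lemma \ref{lem:comp} gives
\[
V(t,y)=\bE\Big[\cE(b)\,\phi\Big(y+\int_t^TG\,\dd W\Big)\Big]+\int_t^T\chi(s,0)\,\dd s
\]
for some $b$ with $|b|\le L$. Hence $V(t,y)\ge n|y|-C_n$ for every $n$. For each $h\in H$, the $C^1$ function $V(t,\cdot)-\la h,\cdot\ra$ is therefore bounded below. By Ekeland's variational principle its gradient takes arbitrarily small values. So $\nabla V(t,\cdot)$ has dense range, and so has $p(t,\cdot)$ for $t<T$. By continuity, \eqref{eq:range} extends to all $p\in H$.
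\end{proof}

A quadratic running cost does not disappear under averaging. In the following situation it can be used instead to saturate the control.

\begin{prop}\label{prop:quad}
Assume \eqref{M}. Let $f_i=0$ and $\psi_i=\frac12|u|^2+\ell_i(t,u)+\bar\psi(z)$, where the data satisfy Hypothesis \ref{hp:data} once $\frac12|u|^2$ is removed. Suppose that $\nabla\bar\psi(\rho g^*e_1+z)\to b_\infty$ as $\rho\to+\infty$, uniformly for bounded $z$. (This holds for $\bar\psi=-\sqrt{1+|z|^2}$ if $q_1>0$.) If $v_1=v_2$ on $C_c^\infty(I;H)$, then the problems are equivalent.
\end{prop}
\begin{proof}
Here $w=W_S$. By Lemma \ref{lem:comp} both values are continuous on $\cC$, so they agree there. Fix $\tau<T$. Take $\xi=\xi_0$ on $(0,\tau)$, with $\xi_0$ arbitrary, and $\xi=\rho e_1$ on $(\tau,T)$.

As $\rho\to\infty$, all costs of the state have bounded variance, except for the term
\[
\rho\int_\tau^T\la e_1,W_S\ra\dd t=\rho\int_0^T\vartheta\,\la g^*e_1,\dd W\ra,\qquad\vartheta(t)=\int_{t\vee\tau}^Ts_1(s-t)\,\dd s>0 .
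\]
Thus $Z_i-\rho\vartheta g^*e_1$ solves a BSDE with a deterministic generator and a final value of bounded variance. By Lemma \ref{lem:comp} it is bounded in $L^2$. In the identity $\bE[\cE(b)R]=0$ we therefore have $b\to b_\infty$ in measure.

The part $\int_\tau^T\delta\ell(t,\rho e_1+W_S)\dd t$ of $R$ has bounded variance and does not involve $(\xi_0,y)$. Subtract the identities for two choices of $(\xi_0,y)$ and let $\rho\to\infty$. This shows that
\[
\bE\Big[\cE(b_\infty)\Big(\delta\phi(y+W_S(T))+\int_0^\tau\delta\ell(t,\xi_0+W_S)\,\dd t\Big)\Big]
\]
does not depend on $(\xi_0,y)$. Vary $y$ and $\xi_0$ separately, and apply Proposition \ref{prop:inj}(1) and (3) with $\bar D=(0,\la b_\infty,z\ra)$.
\end{proof}

\section{Kernels which violate the M\"untz condition}\label{sec:sparse}
\begin{prop}\label{prop:sharp}
If \eqref{M} fails, there are two nonequivalent problems of the form \eqref{eq:ex}, falling under case (a) of Theorem \ref{thm:main}, with $v_1=v_2$ on $C_c^\infty(I;H)$.
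\end{prop}
\begin{proof}
Take $f_i=0$, $r_0=0$, $\ell_2=0$ and $\ell_1=\eta(t)\la u,e_1\ra$, with $\eta$ from Proposition \ref{prop:runge}. Let $\phi_1$ and $\phi_2$ be constants. By \eqref{eq:shift}, both value functions are constant, and we choose the $\phi_i$ so that they agree.
\end{proof}

Localized coefficients can nevertheless be identified for every kernel.

\begin{thm}\label{thm:all}
Assume Hypothesis \ref{hp:lin}. Let two problems satisfy Hypothesis \ref{hp:data}, with $f_i$ and $\psi_i$ continuous. Suppose that $f_1=f_2=0$ and $\psi_1=\psi_2=\bar\psi(t,z)$ for $|u|\ge R_0$. If $v_1=v_2$ on $C_c^\infty(I;H)$, then the conclusions of Theorem \ref{thm:main} hold, whether or not \eqref{M} does.
\end{thm}
\begin{proof}
Hypothesis \ref{hp:match} holds, so we may assume that \eqref{M} fails. Fix $\tau\in(0,T)$, and let $c,y$ be finite combinations of the $e_k$. Proposition \ref{prop:runge}(2) gives a smooth curve $\xi$ with $\xi(\tau)=c$, $\xi(T)=y$ and $(\xi,y)\in\cK$.

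It also gives a nonzero combination $\zeta$ of four exponentials such that $\zeta(\tau)=\zeta'(\tau)=\zeta(T)=0$ and $(\zeta e_1,0)\in\cK$. Such a combination has at most three real zeros, counted with multiplicity. We may therefore normalize $\zeta''(\tau)=2$, and $|\zeta(t)|\ge c_0(t-\tau)^2(T-t)$ on $[0,T]$ for some $c_0>0$.

Let $D_i^\ep$ be the translate of $D_i$ by $\xi+\ep^{-2}\zeta e_1$. Then $\cV(D_1^\ep,\phi_1,y)=\cV(D_2^\ep,\phi_2,y)$, and $D_i^\ep\wto\bar D=(0,\bar\psi)$ as $\ep\to0$. Since the admissible $y$ are dense, Proposition \ref{prop:inj}(1) gives $\phi_1=\phi_2=\phi$.

Below, $K$ denotes random variables which have all moments and do not depend on $\ep\le1$. Since $|w_i^\ep|\le K$, the coefficients $D_i^\ep$, evaluated along $w_i^\ep$, coincide with $\bar D$ outside $E_\ep=E'_\ep\cup E''_\ep$, where
\[
E_\ep'=\{t\le(\tau+T)/2:\ |t-\tau|\le K\ep\},\qquad E''_\ep=\{T-t\le K\ep^2\}.
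\]
By \eqref{eq:sk}, $\sup|w_i^\ep-W_S|\le K\ep^\beta$ and $|w_i^\ep(T)-W_S(T)|\le K\ep$. By Lemma \ref{lem:flat}, $\bar Z$ has a version continuous on $[0,T)$, with $|\bar Z(t)|\le K(T-t)^{\beta-1}$. Also $|\psi_i-\bar\psi|\le LR_0(1+|z|)$. Since $2\beta>1$, Lemma \ref{lem:comp} gives $\|Z_i^\ep-\bar Z\|_{L^2}\le C\ep$.

Now apply Lemma \ref{lem:comp} to the two translated problems. We get $\bE[\cE(b^\ep)R^\ep]=0$, with $b^\ep\to b^y$ in measure. Replacing $Z_2^\ep$ by $\bar Z$ changes $R^\ep$ by at most
\[
2L|E_\ep|^{1/2}\|Z_2^\ep-\bar Z\|_{L^2(0,T)},
\]
which is $O(\ep^{3/2})$ in $L^{3/2}(\Omega)$. After this replacement, $E''_\ep$ contributes at most $K\ep^{2\beta}$, both to the time integral and to $w_1^\ep(T)-w_2^\ep(T)$.

On $E_\ep'$ substitute $t=\tau+\ep s$, so that $\ep^{-2}\zeta(t)\to s^2$. Put $u_s=c+W_S(\tau)+s^2e_1$. By dominated convergence, in $L^{3/2}(\Omega)$,
\[
\frac{R^\ep}\ep\to\int_\R\big[\la S(T-\tau)\nabla\phi(M^y(T)),\delta f(\tau,u_s)\ra+\delta\psi(\tau,u_s,\bar Z(\tau))\big]\,\dd s .
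\]
Hence $\bE[\cE(b^y)\Psi(c+W_S(\tau),M^y(\tau))]=0$, where
\[
\Psi(u,y)=\int_\R\delta\cH(\tau,u+s^2e_1,p(\tau,y))\,\dd s .
\]
The function $\Psi$ is continuous with polynomial growth, so the identity extends to all $(c,y)$. Proposition \ref{prop:inj}(3) gives $\Psi=0$. In polar coordinates,
\[
0=\int_\R\Psi(u+s^2e_1,y)\,\dd s=\pi\int_0^\infty\delta\cH(\tau,u+\rho e_1,p(\tau,y))\,\dd\rho .
\]
Differentiating along $e_1$, we obtain \eqref{eq:range} with $k=0$. The fourth step of the proof of Theorem \ref{thm:main} now applies unchanged.
\end{proof}

\section{Identification from the optimal feedback}\label{sec:fb}
In this section we add the following differentiability assumption.

\begin{hypothesis}\label{hp:diff}
For each $t$, $f(t,\cdot)$ has a strongly continuous G\^ateaux derivative, and $\psi(t,\cdot,\cdot)\in C^1(H\times\Xi)$.
\end{hypothesis}

\begin{lem}\label{lem:diff}
Under Hypothesis \ref{hp:diff}, the map $(\xi,y)\mapsto\cV(D^\xi,\phi,y)$ is G\^ateaux differentiable on $\cC$, and each directional derivative is continuous on $\cC$.
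\end{lem}
\begin{proof}
Fix $(h,h_T)\in\cC$, and let $(\xi_n,y_n)\to(\xi,y)$ and $\ep_n\to0$. Passing to subsequences, we may assume $\xi_n\to\xi$ a.e. Compare the systems at $(\xi_n,y_n)+\ep_n(h,h_T)$ and at $(\xi_n,y_n)$.

The difference quotient of the forward processes solves $d_n=S*[B_n(h+d_n)]$. Here $\|B_n\|\le L$, and $B_n\to B=\nabla_uf(\cdot,\xi+w)$ strongly a.e., by Lemma \ref{lem:stab}. By Gronwall's lemma, $d_n$ is bounded by a constant and converges uniformly, a.s., to the solution of $d=S*[B(h+d)]$.

Both processes $Z$ converge in $L^2$, and $|\nabla_u\psi|\le L(1+|z|)$. By Lemma \ref{lem:comp} and Vitali's theorem, the difference quotient of the values tends to
\[
\bE\Big[\cE(\nabla_z\psi)\Big(\la\nabla\phi(y+w(T)),h_T+d(T)\ra+\int_0^T\la\nabla_u\psi,h+d\ra\,\dd t\Big)\Big],
\]
where the derivatives of $\psi$ are taken at $(t,\xi+w,Z)$. This limit is linear and bounded in $(h,h_T)$, and it does not depend on the sequences. Both assertions follow.
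\end{proof}

An impulse $g\gamma$ at time zero, with $\gamma\in\Xi$, shifts the curve by
\[
h_\gamma=(S(\cdot)g\gamma,\ S(T)g\gamma)\in\cC .
\]
Define $\mathbf z(u_0)\in\Xi$ by letting $\la\mathbf z(u_0),\gamma\ra$ be the derivative along $h_\gamma$ at $(\xi_{u_0},\xi_{u_0}(T))$. This is the quantity written $\nabla v(0,x)(I-B)Pg$ in \cite{CM}. The optimal feedback at $t=0$ is a minimizer in \eqref{eq:ham} for $z=\mathbf z(u_0)$. In example \eqref{eq:ex}, knowing $\mathbf z(u_0)$ is the same as knowing this first action.

\begin{thm}\label{thm:feedback}
Assume Hypothesis \ref{hp:lin}, condition \eqref{M}, and $q_k>0$ for all $k$. Let two problems satisfy Hypotheses \ref{hp:data} and \ref{hp:diff}, with $f_1=f_2$ and $\delta\psi=\ell(t,u)$. Suppose that $\ell$ is bounded and that $\ell(t,u)\to0$ as $|u|\to\infty$, for a.e.\ $t$. If $\mathbf z_1=\mathbf z_2$ on $C_c^\infty(I;H)$, then $\delta\phi$ is constant and $\ell(t,\cdot)=0$ for a.e.\ $t$.
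\end{thm}
\begin{proof}
Put $\Delta(\xi,y)=\cV(D_1^\xi,\phi_1,y)-\cV(D_2^\xi,\phi_2,y)$. By Proposition \ref{prop:runge} and Lemma \ref{lem:diff}, its derivative along $h_\gamma$ vanishes on $\cC$. So $\Delta$ is invariant under translation by every $h_\gamma$.

By Lemma \ref{lem:stab} and \eqref{eq:step}, this invariance passes to mixtures, and then to the limits $\bar D_i$ of Proposition \ref{prop:av}. These limits coincide, because $\ell$ is bounded. By \eqref{eq:shift} and Lemma \ref{lem:flat}, $\delta V(0,\cdot)$ is invariant under the dense subspace $S(T)g\Xi$, hence constant. Proposition \ref{prop:inj}(1) shows that $\delta\phi$ is constant, and we may assume $\delta\phi=0$.

Fix $\gamma$ with $g\gamma\ne0$. Let $w^\rho$ be the common forward process at $(\xi,y)+\rho h_\gamma$. By the invariance and Lemma \ref{lem:comp},
\[
|\Delta(\xi,y)|\le C\,\Big\|\int_0^T\ell\big(t,\xi(t)+\rho S(t)g\gamma+w^\rho(t)\big)\,\dd t\Big\|_{L^2(\Omega)} .
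\]
The right side tends to zero as $\rho\to\infty$, since $|w^\rho-W_S|\le C$ and $S(t)g\gamma\ne0$. Thus $v_1=v_2$. By Theorem \ref{thm:main}(a), $\ell(t,\cdot)$ is constant for a.e.\ $t$, and it vanishes at infinity.
\end{proof}

\end{document}
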